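# Fully Dynamic Exact Agglomerative Clustering via Relaxed Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In the closest-relaxed-representative methods of Laber and Batista, the two clusters with the closest representatives are merged, and their union inherits one of the two representatives. Either one may be chosen. We ask whether this freedom can absorb insertions and deletions of points, so that the dendrogram barely changes while every merge remains an exact closest-pair merge.

We show that it can, for arbitrary dissimilarities. Against an oblivious adversary, our algorithm changes $O(\log^4 n)$ merges and spends $O(n\log^5 n)$ time per update, amortized and in expectation. This is nearly the time needed to read the distances of a new point. In a metric space, the maintained $k$-clustering is an $O(\min\{k,\log^2 n\})$-approximation for the $k$-center objective, for every $k$. For any fixed $\delta>0$, update time $O(n^{1+\delta})$ gives the static guarantee $O(\min\{k,\log n\})$. On sparse graphs, the total time is nearly linear in the number of vertices and edges inserted.

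In contrast, CRM\*, RMM\* and `minimax` can be forced to change $\Omega(n)$ merges per update, and they need $n^{2-o(1)}$ update time under the OMv conjecture. We also prove that our bounds on changed merges require both randomness and an oblivious adversary.

## 1 Introduction

Hierarchical agglomerative clustering (HAC) starts from $n$ singletons and repeatedly merges the two clusters that are closest according to a linkage function. The resulting dendrogram contains a $k$-clustering for every $k$. Since each merge depends on the earlier ones, adding or removing one point can alter the whole dendrogram. Work on dynamic HAC has therefore concentrated on `single-linkage`, whose clusters can be far from compact, and on merges that are only approximately closest [3, 13, 14].

Laber and Batista [8] recently introduced *relaxed representatives*: a merged cluster inherits the representative of one of its two parts. We call the surviving representative the *heir*. Their class $\mathcal{CRR}$ contains every method that merges the clusters with the closest representatives, whatever its rule for choosing heirs. All these methods are inversion-free and $O(k)$-approximate for the maximum diameter. One rule, CRM\*, is also $O(\log n)$-approximate.

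This class has an unusual feature. Even when all distances are distinct, each merge leaves a free binary choice. In [8] the choices are used to make clusters compact. We ask whether they can do a second job.

> *Can heirs be chosen so that an exact, compact dendrogram survives insertions and deletions with only a few changes?*

### 1.1 Contributions

We answer this question with an algorithm called Dynamic Closest Representatives (`DCR`). Here $n$ is a known bound on the number of points present at any time. The *recourse* of an update is the number of merges that it changes.

- **Exact dynamic HAC.** After every update, `DCR` holds an explicit dendrogram that a method in $\mathcal{CRR}$ produces on the current points. Its recourse is polylogarithmic and its update time is nearly linear. Neither bound needs the triangle inequality.
- **Approximation guarantees.** In metric spaces, all levels are $O(\min\{k,\log^2 n\})$-approximate. A parameter of the algorithm trades update time for a guarantee of $O(\min\{k,\log n\})$. These guarantees hold with certainty.
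- **Sparse graphs.** A sequence of vertex updates that inserts $m$ vertices and edges in total is processed in $m\cdot\mathrm{polylog}\,n$ expected time.
- **Lower bounds.** For CRM\*, RMM\* [8] and `minimax` [2], no update algorithm is truly subquadratic unless the online matrix-vector (OMv) conjecture fails. Moreover, an $\alpha$-approximate dynamic algorithm for $\mathcal{CRR}$ has recourse $\Omega(n/\alpha)$ if it is deterministic or faces an adaptive adversary.

Table 1: Point updates in general metric spaces. The costs of `DCR` are expected and amortized, and $\delta>0$ is any constant. The diameter bounds in the first two rows are as listed in [8].

| Method | Maximum diameter | Recourse | Update time |
|---|---|---|---|
| `single` | $\Theta(k)$; $\Theta(n)$ | $\Theta(n)$ | $\tilde O(n)$ [13] |
| CRM\*, RMM\*, `minimax` | $O(\min\{k,\log n\})$ | $\Theta(n)$ (this paper) | at least $n^{2-o(1)}$ under OMv (this paper) |
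| `DCR` (this paper) | $O(\min\{k,\log^2 n\})$ | $O(\log^4 n)$ | $O(n\log^5 n)$ |
| `DCR` (this paper) | $O(\min\{k,\log n\})$ | $O(n^\delta)$ | $O(n^{1+\delta})$ |

Apart from `single-linkage`, we know of no earlier linkage method whose exact merges can be maintained on arbitrary inputs in subquadratic time per point update.

**Limitations.** With polylogarithmic recourse, our approximation bound is a factor $\log n$ weaker than that of CRM\*. The dendrogram depends on the history of updates. We maintain the inherited representatives and omit the final center computation of [8], which costs at most a factor 2 in the radius of a cluster. We report no experiments.

### 1.2 Related Work

**Dynamic linkage methods.** Tseng, Dhulipala and Shun [13] maintain `single-linkage` through a dynamic minimum spanning forest. They also prove conditional polynomial lower bounds, some based on OMv, for complete, average and weighted average linkage under edge updates. De Man, Dhulipala and Gowda [3] maintain the `single-linkage` dendrogram explicitly. DynHAC [14] maintains $(1+\varepsilon)$-approximate average linkage and is fast in practice, although an update may force it to redo all merges.

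**Dynamic $k$-center.** Constant approximations are known when no linkage rule has to be followed. Schmidt and Sohler [12] maintain such a hierarchy in low-dimensional Euclidean space, and [5, 9] maintain flat solutions in general metrics with constant recourse. These factors are better than ours, but the outputs are not executions of a linkage method.

**Techniques.** Choosing a winner with probability proportional to weight is familiar from pivotal sampling [4], randomized search trees [11] and randomized linking for disjoint sets [6]. Our rebuilding schedule follows the logarithmic method of Bentley and Saxe [1]. The main new ingredient is the eviction procedure of Section 3.2. Its coin resembles the insertion rule of [11], and one step of its analysis is Lenglart's domination argument [10].

## 2 Preliminaries

The input is a graph $G$ on a set of points $\mathcal X$, with a length $\mathtt{dist}(x,y)$ on each edge. A distance matrix is the case of a complete graph. Equal lengths are ordered by the identifiers of their endpoints, so we treat all lengths as distinct. Logarithms are base 2 unless indicated, and $H_N=\sum_{i=1}^N 1/i$.

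Algorithm 1 describes $\mathcal{CRR}$ in the edge-scanning form of [8]. If $G$ is not complete, several points may remain active. As in [8], they are regarded as maximally distant and may be merged in any order.

**Algorithm 1** The class $\mathcal{CRR}$.

1. Make every point active.
2. Scan the edges by increasing length. If both endpoints are active, merge their clusters and choose one endpoint as the heir. The other becomes inactive and is made a child of the heir.

**Merge forests.** A *merge forest* of $G$ is a rooted forest produced by Algorithm 1 for some choice of heirs. Its edges are the merges. Let $h(x)$ be the length of the edge from $x$ to its parent, with $h(x)=\infty$ for a root. We write $T_F(x)$ for the subtree of $x$ in $F$, including $x$. The *depth* of $F$ is the largest number of points on a root-to-leaf path.

**Proposition 2.1.** *A rooted spanning forest of $G$ is a merge forest if and only if*

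*(i) $h(y)<h(x)$ whenever $y$ is a child of $x$, and*

*(ii) $\min\{h(x),h(y)\}\le \mathtt{dist}(x,y)$ for every edge $xy$ of $G$.*

*In particular, removing entire subtrees from a merge forest leaves a merge forest of the remaining points.*

**Approximation bounds.** Let $\mathtt{OPT}_{DM}(k)$ be the smallest maximum diameter of a $k$-clustering. The next statement follows from [8]. Bounds on the diameter carry over to the $k$-center cost up to a factor 2.

**Proposition 2.2.** *In a metric space, the $k$-clustering given by a merge forest of depth $D$ has maximum diameter at most $\min\{6k,2D\}\cdot\mathtt{OPT}_{DM}(k)$.*

Both propositions are proved in Appendix A.

**Updates and masses.** The point set is initially empty. An update inserts or deletes one point together with its edges, and a point that is inserted again counts as new. Let $\mathcal X_t$ be the point set after $t$ updates. Formally, the recourse of an update is the number of points whose parent changes. The adversary is *oblivious* if the sequence of updates is fixed in advance.

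To treat matrices and sparse graphs together, we give each point a positive integer *mass* $\omega(x)$ when it is inserted. For matrices all masses are 1. The mass of an update is that of its point, and $N\ge2$ is a known bound on $\omega(\mathcal X_t)$. We write $s_F(x)=\omega(T_F(x))$. A biased coin is assumed to take constant time.

## 3 The `DCR` algorithm

By Proposition 2.1, we can delete $x$ by removing $T_F(x)$ and reinserting its other points. So we need a way to insert points, and we need every fixed point to have a small subtree in expectation. The proofs for this section are in Appendix B.

### 3.1 Grafting

Let $F$ be a merge forest of a set $S$, and let $Q$ be a disjoint set of points, called *guests*. A *host* of a guest $y$ is a neighbor $x\in S$ with $h(x)>\mathtt{dist}(x,y)$. In other words, $x$ is still active when the edge $xy$ is scanned. Let $\sigma(y)$ be the closest host of $y$, if there is one.

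If guests always lose to hosts, then $F$ does not change at all. Algorithm 2 follows this rule, and it settles merges between guests at random. Put $\tau=\lceil3\log N\rceil+1$.

**Algorithm 2** $\mathtt{Graft}(F,Q)$.

1. Make each guest $y$ active, with weight $w(y)=\omega(y)$.
2. Scan the edges between guests and the edges $y\sigma(y)$ together, by increasing length.
   - At $y\sigma(y)$: if $y$ is active, it becomes an inactive child of $\sigma(y)$.
   - At an edge between active guests $y$ and $z$: the heir is $y$ with probability $w(y)/(w(y)+w(z))$, and $z$ otherwise. The heir gets weight $w(y)+w(z)$, and the other guest becomes its inactive child.
3. If some root-to-leaf path contains more than $\tau$ guests, discard this attempt and return to line 1.

**Lemma 3.1.** *Suppose $\omega(S\cup Q)\le N$. Then `Graft` makes at most two attempts in expectation. It returns a merge forest $F'$ of $S\cup Q$ that extends $F$ and whose depth exceeds that of $F$ by at most $\tau$. Moreover,*

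$$\mathbb E\,s_{F'}(y)\le(1+\tfrac1N)\,H_N\,\omega(y)\qquad\text{for }y\in Q,$$

$$\mathbb E\,s_{F'}(x)\le(1+\tfrac1N)\Big(s_F(x)+\sum_{y\in Q:\ \sigma(y)\in T_F(x)}\omega(y)\Big)\qquad\text{for }x\in S.$$

The last sum can be large. Take old points $x_1,\dots,x_r$ and $r$ guests. Put each guest at distance $1+i/(r+1)$ from $x_i$, and let all other distances be 2. Every guest attaches to $x_1$. If $x_1$ is deleted they all move to $x_2$, and so on. Grafting alone therefore has linear recourse.

### 3.2 Eviction

To avoid overloaded hosts, we turn some old points into guests before grafting. The difficulty is that these points need hosts too, which may cause further evictions. Algorithm 3 controls this cascade.

It receives a merge forest $F$, a set $R$ of points to be inserted, and $\varepsilon\in(0,1]$. It maintains the set $S$ of points of $F$ that have not been evicted, and it *books* guests tentatively at their closest hosts in $S$. For a point $a$ of $F$, let $b(a)$ be the total mass of the guests currently booked at points of $T_F(a)$. The *load* of $a$ is

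$$L(a)=(1+\varepsilon)\,\omega\big(T_F(a)\cap S\big)+b(a).$$

**Algorithm 3** $\mathtt{Evict}(F,R,\varepsilon)$.

1. Let $S$ be the set of points of $F$ and let $Q=R$. Put all of $R$ in a queue.
2. While the queue is not empty, remove a guest $y$ from it. If $y$ has a host in $S$, let $x$ be the closest one and perform a *trial*:
   - With probability $L(x)/(L(x)+\omega(y))$, book $y$ at $x$.
   - Otherwise *evict* $x$: cancel all bookings at points of $T_F(x)$, and move $T_F(x)\cap S$ from $S$ to $Q$. Add $y$, the moved points and the guests with cancelled bookings to the queue.
3. Return the restricted forest $F[S]$ and the set $Q$.

**Lemma 3.2.** *Suppose $F$ has depth at most $D$, and $F$ and $R$ have total mass at most $N$. Then `Evict` terminates, and at termination:*

*(a) $F[S]$ is a merge forest, and every guest with a host in $S$ is booked at its closest host;*

*(b) $\mathbb E\,L(a)\le(1+\varepsilon)s_F(a)$ for every point $a$ of $F$;*

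*(c) $\mathbb E\,\omega(Q)\le(1+1/\varepsilon)\,\omega(R)$;*

*(d) the expected number of trials is at most $(2DH_N+2)\,\mathbb E\,\omega(Q)$.*

The idea is that a trial at $x$ is a fair bet for $x$ and for all its ancestors at once. Each of them gains $\omega(y)$ or loses $L(x)$, with mean zero, which gives (b). An evicted unit of mass frees $1+\varepsilon$ units of load and takes up at most one when it is booked again. The surplus absorbs $R$, which gives (c).

### 3.3 Scheduling the repairs

Let $F$ be a merge forest of an earlier point set. The procedure $\mathtt{Repair}(F,\mathcal X_t)$ has three steps.

1. Remove the subtrees of all points of $F$ that are not in $\mathcal X_t$. Let $R$ consist of the points of $\mathcal X_t$ missing from the remaining forest.
2. Run `Evict` on the remaining forest and $R$.
3. Run `Graft` on the output of `Evict`.

Each repair may increase the depth and the expected subtree masses. We therefore make sure that every forest arises from a short chain of repairs. Fix an integer $B$ with $2\le B\le N$, and put

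$$J=\lceil\log_BN\rceil,\qquad\varepsilon=1/J.$$

If $B^J$ divides $t$, let $\pi(t)=0$. Otherwise, obtain $\pi(t)$ by setting the lowest nonzero base-$B$ digit of $t$ to zero. Starting from the empty forest $F_0$, `DCR` computes

$$F_t=\mathtt{Repair}(F_{\pi(t)},\mathcal X_t)$$

with fresh randomness. It recovers $F_{\pi(t)}$ from $F_{t-1}$ by undoing repairs.

**Theorem 3.3.** *After every update, `DCR` holds a merge forest of depth $O(J\log N)$ together with its dendrogram. For an oblivious sequence of updates of total mass $W$, the expected total recourse is*

$$O(W\cdot BJ^3\log N).$$

*If $\deg(x)\le\lambda\,\omega(x)$ holds for all points at all times, the expected total time is at most $O(\lambda\log N+J^2\log^3N)$ times this bound.*

**Corollary 3.4.** *For distance matrices with at most $n$ points, `DCR` achieves either of the following against an oblivious adversary, with costs that are expected and amortized:*

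*(a) recourse $O(\log^4n)$, update time $O(n\log^5n)$ and, in metric spaces, approximation $O(\min\{k,\log^2n\})$ for every $k$;*

*(b) for any fixed $\delta\in(0,1)$, recourse $O(n^\delta)$, update time $O(n^{1+\delta})$ and, in metric spaces, approximation $O(\min\{k,\log n\})$ for every $k$.*

**Corollary 3.5.** *Consider an oblivious sequence of vertex updates to a graph with at most $n$ vertices, in which $m$ vertices and edges are inserted in total. Then `DCR` maintains a merge forest of depth $O(\log^2n)$, and its dendrogram, in $O(m\log^9n)$ expected total time.*

## 4 Lower Bounds

We first show that the known methods with an $O(\log n)$ guarantee do not admit comparable bounds. Their definitions are recalled in Appendix C, which contains the proofs for this section.

In the OMv problem, an $s\times s$ Boolean matrix is followed by $s$ vectors. Each Boolean matrix-vector product must be output before the next vector arrives. The OMv conjecture [7] states that for no $\delta>0$ can this be done in total time $O(s^{3-\delta})$ with error probability at most $1/3$.

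**Theorem 4.1.** *Consider an algorithm that maintains the list of merges of CRM\*, RMM\* or `minimax`, with their heights and with any tie-breaking, under point updates in a metric space. An oblivious adversary can force $\Omega(n)$ changed merges per update, amortized. Under the OMv conjecture, the expected amortized update time is not $O(n^{2-\delta})$ for any $\delta>0$.*

The proof uses a single construction on which all three methods compute a greedy independent set.

Our second bound applies to every way of choosing heirs.

**Theorem 4.2.** *Let $n$ be even and $1\le\alpha\le n/4$. Suppose an algorithm maintains a merge forest whose $k$-clusterings all have maximum diameter at most $\alpha\,\mathtt{OPT}_{DM}(k)$. An adversary that sees the forest can force amortized recourse $\Omega(n/\alpha)$ on metric spaces with at most $n$ points. In particular, this bound holds for deterministic algorithms.*

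**Conclusions.** The choice of heirs is enough to make exact closest-representative clustering fully dynamic, with update time within polylogarithmic factors of the size of an insertion. We leave open whether polylogarithmic recourse is compatible with an $O(\log n)$ approximation within $\mathcal{CRR}$.

## References

[1] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[2] J. Bien and R. Tibshirani. Hierarchical clustering with prototypes via minimax linkage. *Journal of the American Statistical Association*, 2011.

[3] Q. De Man, L. Dhulipala, and K. N. Gowda. Fully-dynamic parallel algorithms for single-linkage clustering. arXiv:2506.18384, 2025.

[4] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

[5] S. Forster and A. Skarlatos. Dynamic consistent $k$-center clustering with optimal recourse. arXiv:2412.03238, 2024.

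[6] A. Goel, S. Khanna, D. H. Larkin, and R. E. Tarjan. Disjoint set union with randomized linking. In *SODA*, 2014.

[7] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

[8] E. S. Laber and M. dos Anjos Batista. Hierarchical agglomerative clustering via relaxed representatives. In *NeurIPS*, 2026.

[9] J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, and R. Jayaram. Fully dynamic consistent $k$-center clustering. arXiv:2307.13747, 2023.

[10] E. Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 1977.

[11] C. Martínez and S. Roura. Randomized binary search trees. *Journal of the ACM*, 1998.

[12] M. Schmidt and C. Sohler. Fully dynamic hierarchical diameter $k$-clustering and $k$-center. arXiv:1908.02645, 2019.

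[13] T. Tseng, L. Dhulipala, and J. Shun. Parallel batch-dynamic minimum spanning forest and the efficiency of dynamic agglomerative graph clustering. In *SPAA*, 2022.

[14] S. Yu, L. Dhulipala, J. Łącki, and N. Parotsidis. DynHAC: Fully dynamic approximate hierarchical agglomerative clustering. arXiv:2501.07745, 2025.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.1

In any execution, an heir is still active after its merge, which gives (i). Once an edge has been scanned, at most one of its endpoints is active, which gives (ii).

Conversely, let $F$ satisfy (i) and (ii). We run Algorithm 1 and maintain the invariant that, just before an edge $xy$ is scanned, the active points are those with $h\ge\mathtt{dist}(x,y)$. If $y$ is a child of $x$ in $F$, then both are active by (i), and we choose $x$ as the heir. If $xy$ is not in $F$, then no value of $h$ equals its length. By (ii) one endpoint is inactive, so nothing happens. The invariant is preserved in both cases, and the execution produces $F$.

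Removing subtrees changes no remaining parent or value of $h$, so it preserves (i) and (ii). □

### A.2 Proof of Proposition 2.2

The case $k=1$ is trivial. For $k\ge2$, Theorem 3.4 of [8] bounds the maximum diameter by $6k\,\mathtt{OPT}_{DM}(k)$ for every method in $\mathcal{CRR}$.

Before each of the first $|\mathcal X|-k$ merges, two active points share an optimal cluster. So these merges have length at most $\mathtt{OPT}_{DM}(k)$ [8, Proposition 3.2]. Two points of the same cluster are joined by a path of fewer than $2D$ such edges, and the triangle inequality gives the other bound. □

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

We first analyse one attempt, ignoring line 3.

**Validity.** We check the conditions of Proposition 2.1. Nothing changes inside $S$. A guest attached to a host satisfies (i) by the definition of a host. Edges between guests satisfy (i) and (ii) because of the scan.

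It remains to check (ii) for an edge $xy$ with $x\in S$ and $y\in Q$. If $x$ is not a host of $y$, then $h(x)\le\mathtt{dist}(x,y)$. Otherwise $h(y)\le\mathtt{dist}(y,\sigma(y))\le\mathtt{dist}(x,y)$.

**Subtree masses.** For a guest $y$, let $M_y$ equal $w(y)$ until $y$ loses to another guest, and 0 from then on. If $y$ attaches to $\sigma(y)$, then $M_y$ keeps its last value. A merge with an active guest $z$ turns $M_y=w(y)$ into $w(y)+w(z)$ with probability $w(y)/(w(y)+w(z))$, and into 0 otherwise. Hence $M_y$ is a nonnegative martingale that starts at $\omega(y)$.

The maximum of $M_y$ is $s_{F'}(y)$, an integer that is at most $N$. The maximal inequality gives $\Pr[s_{F'}(y)\ge i]\le\omega(y)/i$. Summing over $i$ yields $\mathbb E\,s_{F'}(y)\le H_N\,\omega(y)$.

For $x\in S$, the final values of the martingales satisfy

$$s_{F'}(x)=s_F(x)+\sum_{y:\ \sigma(y)\in T_F(x)}M_y,$$

and $\mathbb E\,M_y=\omega(y)$. This proves both bounds for one attempt, without the factor $1+1/N$.

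**Depth.** Fix a guest $y$. At any moment, let $d$ be the number of guests that are proper ancestors of $y$. Let $w$ be the weight of the highest guest among $y$ and its ancestors.

Suppose that this highest guest merges with a guest of weight $w'$, and put $\rho=w'/(w+w')$. Then $d$ increases by one with probability $\rho$, and $1/w$ is multiplied by $1-\rho$ in either case. So $2^d/w$ is multiplied in expectation by $(1+\rho)(1-\rho)\le1$. No other step changes it.

Initially $2^d/w\le1$, and always $w\le N$. Thus $\mathbb E\,2^d\le N$ at the end. By Markov's inequality and a union bound, some guest has $d\ge\tau$ with probability at most $N^22^{-\tau}\le1/(2N)$.

An attempt is therefore accepted with probability at least $1-1/(2N)$. Conditioning on acceptance multiplies the expectation of a nonnegative variable by at most $(1-1/(2N))^{-1}\le1+1/N$. Every root-to-leaf path of the output consists of a possibly empty path of $F$ followed by at most $\tau$ guests. □

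### B.2 Proof of Lemma 3.2

Each eviction shrinks $S$, and between two evictions each guest leaves the queue at most once. So the number of steps is bounded, and optional stopping applies to every stopping time below.

**(a)** Only entire subtrees are removed, so $F[S]$ is a merge forest with unchanged values of $h$. The set of hosts of a guest can only shrink, and a booking is cancelled when its host leaves $S$. Hence every surviving booking is at the closest host. A guest that is neither booked nor in the queue has no host.

**(b)** Consider a trial of $y$ at $x$, and a point $a$ of $F$. If $x\in T_F(a)$, a booking increases $L(a)$ by $\omega(y)$ and an eviction decreases it by $L(x)$. The expected change is

$$\frac{L(x)}{L(x)+\omega(y)}\,\omega(y)-\frac{\omega(y)}{L(x)+\omega(y)}\,L(x)=0.$$

If $x\notin T_F(a)$, then $L(a)$ cannot increase. So $L(a)$ is a supermartingale, and its initial value is $(1+\varepsilon)s_F(a)$.

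**(c)** Let $r(a)=\omega(T_F(a)\setminus S)$. At all times,

$$L(a)-(1+\varepsilon)s_F(a)=b(a)-(1+\varepsilon)r(a).\tag{1}$$

If $a$ is a root, trials outside $T_F(a)$ do not affect $L(a)$, so $L(a)$ is a martingale. Let $r$ be the total evicted mass at termination. Summing (1) over the roots shows that the final booked mass has expectation $(1+\varepsilon)\,\mathbb E\,r$.

The booked mass is at most $\omega(Q)=\omega(R)+r$. Thus $\varepsilon\,\mathbb E\,r\le\omega(R)$, which gives (c).

**(d)** Let $b^*(a)$ be the largest value ever taken by $b(a)$, and let $r^*(a)$ be the final value of $r(a)$. For an integer $i\ge1$, stop the process when $b(a)$ first reaches at least $i$, or at termination. The right side of (1) is a supermartingale that starts at 0, and $r(a)$ never decreases. Therefore

$$i\cdot\Pr[b^*(a)\ge i]\le(1+\varepsilon)\,\mathbb E\,r^*(a).$$

Since $b^*(a)\le N$, dividing by $i$ and summing gives $\mathbb E\,b^*(a)\le2H_N\,\mathbb E\,r^*(a)$. Each point lies in at most $D$ subtrees, so $\sum_a r^*(a)\le Dr$.

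A point $a$ is evicted at most once, and its eviction cancels at most $b^*(a)$ bookings. Hence at most $2DH_N\,\mathbb E\,r$ bookings are cancelled in expectation. Every other trial is a surviving booking or an eviction, and there are at most $|Q|$ of each. As $r\le\omega(Q)$, (d) follows. □

### B.3 Proof of Theorem 3.3

**The schedule.** We use three properties of $\pi$.

1. The chain $t,\pi(t),\pi(\pi(t)),\dots$ reaches 0 within $J+1$ steps. At most $J$ steps clear the lowest $J$ digits, and one more step leads to 0.
2. The number $\pi(t)$ lies on the chain of $t-1$. This is clear if $B^J$ divides $t$. Otherwise, let $j<J$ be the position of the lowest nonzero digit of $t$. The numbers $t$ and $t-1$ agree above position $j$, so clearing the digits of $t-1$ in positions $0,\dots,j$ gives $\pi(t)$.
3. An index $u$ lies in $(\pi(t),t]$ for at most $JB$ values of $t$ not divisible by $B^J$. Indeed, for a given position $j$, such a $t$ is a multiple of $B^j$ in $[u,u+B^{j+1})$.

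We keep the change logs of the repairs on the current chain in a stack. By property 2, undoing the top logs restores $F_{\pi(t)}$. Each repair is undone at most once.

By Proposition 2.1 and Lemmas 3.1 and 3.2(a), $F_t$ is always a merge forest of $\mathcal X_t$. By property 1, its depth is at most $D=(J+1)\tau=O(J\log N)$.

**Subtree masses.** Fix $t$ and $x\in\mathcal X_t$. Condition on $F_{\pi(t)}$ and on the outcome of `Evict`. If $x\in S$, then Lemmas 3.1 and 3.2(a) bound the expectation of $s_{F_t}(x)$ by $(1+1/N)L(x)$. If $x\in Q$, the bound is $(1+1/N)H_N\,\omega(x)$.

The first step of `Repair` only shrinks subtrees. So Lemma 3.2(b) gives

$$\mathbb E\,s_{F_t}(x)\le(1+\tfrac1N)\Big((1+\tfrac1J)\,\mathbb E\,s_{F_{\pi(t)}}(x)+H_N\,\omega(x)\Big),$$

where a point absent from a forest has subtree mass 0. We iterate along the chain and use $J\le N$ to obtain

$$\mathbb E\,s_{F_t}(x)\le2H_N\,\omega(x)\sum_{i=0}^J(1+\tfrac1J)^{2i}\le\kappa\,\omega(x),\qquad\kappa:=2e^2(J+1)H_N.\tag{2}$$

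**Recourse.** Let $R_t$ and $Q_t$ be the sets $R$ and $Q$ of repair $t$, and let $A_t=\mathcal X_{\pi(t)}\setminus\mathcal X_t$. This repair detaches or attaches only points of $A_t\cup Q_t$. Put $Z_t=\omega(A_t)+\omega(Q_t)$. Counting the undo operations, the total recourse is at most $2\sum_tZ_t$.

If $B^J$ divides $t$, then $Z_t\le N\le B^J$. These repairs contribute at most the number of updates, which is at most $W$.

For any other $t$, let $U_t$ be the total mass of the updates in $(\pi(t),t]$. We have

$$\omega(A_t)+\omega(R_t)\le\omega(\mathcal X_t\setminus\mathcal X_{\pi(t)})+\sum_{x\in A_t}s_{F_{\pi(t)}}(x).$$

Since the adversary is oblivious, $A_t$ is a fixed set. By (2), the right side has expectation at most $\kappa U_t$. Lemma 3.2(c) then gives $\mathbb E\,Z_t\le(J+1)\kappa U_t$. By property 3, these values $U_t$ sum to at most $JBW$. Hence

$$\mathbb E\sum_tZ_t\le W+(J+1)\kappa JBW=O(W\cdot BJ^3\log N).\tag{3}$$

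**Time.** Each point stores its parent, its current subtree mass, its bookings, its value $b$, and a balanced search tree of its children ordered by $h$. We detach children before their parents and attach parents before their children. Each attachment, detachment, booking or cancellation updates the counters on one path to a root, and takes $O(D)$ time. Undoing an attachment or detachment costs the same.

The dendrogram has one internal node for each non-root $y$, namely the merge that $y$ loses to its parent $x$. The children of this node are the last merge won by $y$ and the preceding merge won by $x$. Where no such merge exists, the child is the corresponding singleton. Attaching or detaching a leaf of the forest therefore changes $O(1)$ dendrogram pointers, and the search trees locate them.

When a point $y$ becomes a guest, we sort its edges. Its closest host is tracked by a pointer that only advances, because hosts only disappear. Together with `Graft`, this costs $O((1+\deg y)\log N)$ per guest in expectation.

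By Lemma 3.2(d), repair $t$ thus takes expected time $O(\lambda\log N+D^2\log N)\cdot\mathbb E\,Z_t$. Maintaining $G$ itself takes $O((1+\lambda)W)$ time. The result follows from (3). □

### B.4 Proofs of Corollaries 3.4 and 3.5

For Corollary 3.4, use unit masses and $N=\lambda=n$. Theorem 3.3 gives amortized recourse $O(BJ^3\log n)$ and update time $O(BJ^3n\log^2n)$. Take $B=2$ for (a). For (b), take $B=\lceil n^{\delta/2}\rceil$, so that $J\le\lceil2/\delta\rceil$. Proposition 2.2 gives the approximation bounds.

For Corollary 3.5, give each point mass $2(1+\deg x)$ when it is inserted. Whenever an insertion raises $\deg x$ to $\omega(x)$, *renew* $x$ by deleting it and inserting it again with the same edges. Then $\deg x\le\omega(x)$ at all times, and we may take $N=2n^2$. Renewals depend only on the input, so the extended sequence is oblivious.

Suppose $x$ is renewed while it has mass $\omega$. Since it received that mass, the input has inserted at least $\omega/2$ edges at $x$. The two updates of the renewal have total mass $\omega+2(1+\omega)\le4\omega$, which we charge to these edges. Each edge is charged at most once per endpoint.

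The insertions of the input have total mass $O(m)$, and every deletion has the mass of an earlier insertion. So $W=O(m)$. Apply Theorem 3.3 with $B=2$ and $\lambda=1$. □

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Write $c_A$ for the representative of $A$, and let $\mathtt{dmax}(x,A)=\max_{y\in A}\mathtt{dist}(x,y)$. Each of the three methods merges two clusters $A,A'$ of minimum linkage value. That value is the height of the merge.

- CRM\* uses $\mathtt{dist}(c_A,c_{A'})$. The heir comes from the cluster with the larger `ucost`, which is 0 for singletons. If $c_A$ is the heir, the union has `ucost` equal to $\max\{\mathtt{ucost}(A),\mathtt{dist}(c_A,c_{A'})+\mathtt{ucost}(A')\}$.
- RMM\* uses the minimum of $\mathtt{dmax}(c,A\cup A')$ over $c\in\{c_A,c_{A'}\}$. A minimizer is the heir.
- `minimax` uses the same minimum over all $c\in A\cup A'$.

For all three, the heights of successive merges never decrease [2, 8].

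Let $\Gamma$ be a graph whose vertices form a subset of $\{1,\dots,\nu\}$. Its *greedy independent set* $I$ is defined by putting $v$ in $I$ exactly when no smaller neighbor of $v$ is in $I$.

Put $\Lambda=2\nu+1$. For each vertex $v$, create a *pair* $P_v=\{p_v,p'_v\}$ and two *pendants* $q_v,q'_v$, with

$$\mathtt{dist}(p_v,p'_v)=\Lambda,\qquad\mathtt{dist}(p_v,q_v)=\mathtt{dist}(p'_v,q'_v)=\Lambda+2v-1.$$

For each edge $uv$ with $u<v$, the four distances between $P_u$ and $P_v$ are $\Lambda+2u$. All other distances are $2\Lambda$. Since all distances lie in $[\Lambda,2\Lambda]$, this is a metric. Inserting or deleting a vertex of $\Gamma$ takes four point updates.

**Lemma C.1.** *Each of the three methods performs a merge at height $\Lambda+2v-1$ if and only if $v\in I$.*

*Proof.* The first merges form the pairs, at height $\Lambda$.

A *star at $u$* is a cluster made of $P_u$, one pendant of $u$, and the pairs of some neighbors of $u$ larger than $u$. By symmetry, call its pendant $q_u$. For CRM\* and RMM\*, we also require its representative to be $p_u$. Note that $p_u$ is the only point at distance less than $2\Lambda$ from both $q_u$ and $p'_u$.

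Suppose that every cluster is a pendant, a pair or a star, that the vertices of the stars are pairwise nonadjacent, and that they are smaller than the vertices of all remaining pairs. Then, for each method, the only linkage values below $2\Lambda$ are:

1. $\Lambda+2v-1$, between a pair $P_v$ and one or both of its pendants;
2. $\Lambda+2u$, between pairs $P_u$ and $P_v$, where $uv$ is an edge and $u<v$;
3. $\Lambda+2u$, between a star at $u$ and a pair $P_v$, where $uv$ is an edge.

Assume that no merge of type 3 is available, as is the case initially. Let $u$ be the smallest vertex whose pair is still a cluster. The next merge joins $P_u$ to one of its pendants.

The representative stays in $P_u$. For CRM\*, this is because the pair has `ucost` $\Lambda>0$. For RMM\*, it is because the pendant is at distance $2\Lambda$ from one point of the pair. The result is a star at $u$, whose `ucost` exceeds $\Lambda$.

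This star then absorbs, at height $\Lambda+2u$, all remaining pairs of neighbors of $u$, since every other linkage value is larger. It keeps its representative throughout. For CRM\*, its `ucost` is larger than that of a pair. For RMM\*, the points of the absorbed pair are at distance $2\Lambda$ from its pendant.

Now all our assumptions hold again. Repeating the argument creates stars exactly at the vertices of $I$. Once no pair remains, all further merges have height $2\Lambda$. □

**Recourse.** Let $\Gamma$ be the path $1,2,\dots,\nu$, so that $n=4\nu$. Delete and insert vertex 1 repeatedly. Each such change flips the membership in $I$ of every other vertex. By Lemma C.1, every four point updates change at least $\nu-1$ merges.

**Time.** Given an $s\times s$ Boolean matrix $M$, put $\nu=2s+1$. Use the vertices $2,\dots,s+1$ for the columns and $s+2,\dots,2s+1$ for the rows. Join row $i$ to column $j$ when $M_{ij}=1$.

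To process a vector $z$, insert vertex 1 adjacent to the columns with $z_j=0$. The columns in $I$ are then exactly those with $z_j=1$. Hence row $i$ is in $I$ exactly when $(Mz)_i=0$. By Lemma C.1, one pass over the list of merges yields $Mz$. Then delete vertex 1.

In total we use $O(s)$ updates on $O(s)$ points, and $O(s^2)$ further time. The updates do not depend on the algorithm's random choices. Expected amortized update time $O(n^{2-\delta})$, where we may assume $\delta\le1$, would solve OMv in expected time $O(s^{3-\delta})$. By Markov's inequality, this contradicts the conjecture. □

### C.2 Proof of Theorem 4.2

Let $\ell=\lfloor n/(4\alpha)\rfloor\ge1$. On the points $1,\dots,n$, define

$$\mathtt{dist}(i,j)=\Big\lceil\frac{|i-j|}{\ell}\Big\rceil+\frac{\max\{i,j\}}{n+1}\qquad(i\ne j).$$

This is a sum of two metrics. Pairing consecutive points shows that $\mathtt{OPT}_{DM}(n/2)<2$. Algorithm 1 first scans the edges with $|i-j|\le\ell$, in order of their larger endpoints.

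Suppose that every point of the merge forest has fewer than $\ell$ children. We claim that $\{1,\dots,j\}$ is one cluster once those of these edges with larger endpoint at most $j$ have been scanned. This is trivial for $j=1$.

Assume the claim up to $j<n$, and let $c$ be the representative of $\{1,\dots,j\}$. Then $c+1,\dots,j$ are all children of $c$, so $j+1-c\le\ell$. The edge between $c$ and $j+1$ is therefore in the next group scanned, and both endpoints are active. This proves the claim.

After $n/2$ merges, $\{1,\dots,n/2+1\}$ is thus a cluster. Its diameter exceeds $n/(2\ell)\ge2\alpha>\alpha\,\mathtt{OPT}_{DM}(n/2)$, which contradicts the guarantee.

So whenever these $n$ points are present, some point has at least $\ell$ children. The adversary deletes that point and inserts it again. The deletion changes at least $\ell$ parents, and these two updates can be repeated indefinitely. □
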